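\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\def\prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\real{\mathbb{R}}
\def\dist{\mathcal{D}}
\def\harm{\mathcal{H}_M}
\def\I{\mathrm{I}}
\def\II{\mathrm{II}}
\def\III{\mathrm{III}}
\def\Jst{J^{\mathrm{st}}}
\def\Jsc{J^{\mathrm{sc}}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\renewcommand{\theenumi}{\roman{enumi}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Price of Stationary Sensor Selection \\ in Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center reads one sensor at a time and must identify one of $M$ hypotheses, with error probability at most $\alpha$ under each. We compare drawing the sensors independently from one fixed distribution with reading them in a deterministic order chosen in advance. Both policies may stop adaptively. For conditionally independent measurements, $M\ge3$ and $\alpha\le1/4$, we show that the supremum, over all sensor networks, of the ratio of the two optimal average decision times is of order
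\[
\log M\cdot\min\big\{\log M,\ \log\log M+\sqrt{\log(1/\alpha)}\big\}.
\]
For the worst case decision time, the order is $\min\{\log M,\log\log M+\log(1/\alpha)\}$. For a fixed network with finite Kullback-Leibler distances, the ratio of the average decision times is asymptotically at most $1+\frac12+\dots+\frac1M$ as $\alpha\to0$, and this constant is sharp.
\end{abstract}

\section{INTRODUCTION}
A person who can consult only one source at a time has to divide her attention. She may give each source a fixed share and pick among them at random, or she may write down a checklist and work through it until she is convinced. Neither plan requires her to revise her choices in the light of what she learns. The first is easier to design, and it is natural to ask how much slower it can be.

The same choice arises in sensor networks. Srivastava, Plarre and Bullo~\cite{SPB} study a fusion center that draws its sensors independently from a stationary distribution. They optimize this distribution, in the limit of small error probabilities, for three metrics: the conditioned, the worst case, and the average decision time. A deterministic schedule needs no feedback to the sensors either, and it has two possible advantages. It can put first the sensors that settle the easy hypotheses, and it never waits for chance to supply a missing measurement.

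In this paper, we determine how far the optimal stationary decision times can be improved by such a schedule.

Sequential testing goes back to Wald~\cite{Wald}. The Multi-hypothesis Sequential Probability Ratio Test (MSPRT) is analyzed in~\cite{BV,DTV}. The selection of experiments with feedback was initiated by Chernoff~\cite{Chernoff} and is developed in~\cite{NAV,LLWL}. Bai et al~\cite{BKGH} extend stationary selection to constraints on sensor usage.

Several works treat selection without feedback. The closest is by Naghshvar and Javidi~\cite[Theorem~2]{NJ}, who express the first-order cost of sequential non-adaptive testing as a minimum over a single selection distribution. Our Theorem~\ref{thm:wald} shows that time-varying schedules can beat this expression, even with unit processing times and bounded likelihood ratios. Nguyen et al~\cite{NWJ} show that alternating between two quantizers can beat either one. To first order, random selection reproduces such an alternation. Xu and Lai~\cite{XL} study random and deterministic measurements at a fixed sample size. Gan et al~\cite{GJL} approximate the best deterministic schedule for Bernoulli and Gaussian sensors, within a factor that depends on a separation parameter. We know of no earlier tight comparison of stationary and scheduled sequential tests.

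A last set of references supplies tools. We use the submodularity of the information carried by conditionally independent measurements~\cite{KG}. The way we use it, bounding a sum of conditional informations by the entropy, is familiar from the pinning lemma~\cite{Montanari}. We pass from a bound for each prior to a bound for each hypothesis by the minimax argument behind Le Cam's randomization criterion~\cite{LeCam}. Poissonization and majority voting are standard.

Our contributions are the following. The first three hold for $M\ge3$ and $\alpha\le1/4$, with arbitrary measurement laws and processing times, and use no asymptotic approximation.
\begin{enumerate}
\item For the average decision time, we find the largest possible gain of a schedule, up to absolute constants. Its order is $\log M\log\log M$ for constant $\alpha$ and $(\log M)^{3/2}$ for $\alpha=1/M$. It saturates at $(\log M)^2$ once $\log(1/\alpha)\ge(\log M)^2$.
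\item For the worst case decision time, we show that the largest gain has order $\min\{\log M,\log\log M+\log(1/\alpha)\}$.
\item For the conditioned decision time, we prove the same upper bound as in ii), and a matching lower bound when $\alpha\le1/\log M$.
\item For a fixed network with finite Kullback-Leibler distances and $\alpha\to0$, we show that the sharp bound on the gain in average decision time is $\harm=\sum_{k=1}^M1/k$. For symmetric distances it is $\harm-\frac12$, and Gaussian sensors attain it.
\end{enumerate}

Section~\ref{sec:setup} defines the two classes of tests, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:emulate} shows how random selection can emulate a schedule. The three metrics are treated in Section~\ref{sec:price}. Section~\ref{sec:numerical} works out two small examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{PROBLEM SETUP}\label{sec:setup}
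A supervisor has access to $n$ sensors and must decide among the hypotheses $H_1,\dots,H_M$. We write $\prob_k$ and $\E_k$ for probability and expectation under $H_k$. The sensing model is that of~\cite{SPB}.
\begin{enumerate}
\item Under $H_k$, sensor $s$ produces real measurements with density $f_s^k$ with respect to some reference measure. All measurements are independent given the hypothesis.
\item A measurement of sensor $s$ takes time $T_s>0$.
\item Any two hypotheses induce different laws at some sensor. A \emph{network} is a collection of sensors with these three properties.
\item A test reads the sensors $s_1,s_2,\dots$, stops after an almost surely finite number $N$ of steps, and accepts a hypothesis. It may use the past sensor labels, the past measurements, and private randomness. Its decision time is $T_d=\sum_{l\le N}T_{s_l}$.
\item A test is \emph{admissible} if it errs with probability at most $\alpha$ under every hypothesis.
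\item A test is \emph{stationary} if the $s_l$ are drawn independently from one distribution $q$. It is \emph{scheduled} if $(s_l)$ is a deterministic sequence.
\end{enumerate}

The three metrics are
\[
J_\I=\E_1T_d,\quad J_\II=\max_k\E_kT_d,\quad J_\III=\frac1M\sum_k\E_kT_d.
\]
For $X\in\{\I,\II,\III\}$, let $\Jst_X$ and $\Jsc_X$ be the infima of $J_X$ over admissible stationary and scheduled tests, respectively. The \emph{price of stationarity} is
\[
\rho_X(M,\alpha)=\sup\ \Jst_X/\Jsc_X,
\]
where the supremum is over all networks, with any number of sensors. Networks with one sensor show that $\rho_X\ge1$.

Unless stated otherwise, $M\ge3$ and $0<\alpha\le1/4$. Logarithms are natural, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout,
\[
b=\log\frac1\alpha,\qquad h=10\log\frac{10\log M}{\alpha}.
\]
Note that $b>1$ and $h=\Theta(b+\log\log M)$.

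\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Poisson streams}
In the \emph{stream} with rates $x\in\real^n_{\ge0}\setminus\{0\}$, sensor $s$ reports at the points of a Poisson process of rate $x_s$, independently of the other sensors. The successive labels are independent with law $q=x/\sum_sx_s$. The gaps between reports are independent of labels and measurements, so the supervisor can generate them privately. Thus stationary tests are the same as tests that watch a stream up to a stopping time $\sigma$. By Wald's identity,
\begin{equation}\label{eq:clock}
\E_kT_d=(x\cdot T)\,\E_k\sigma.
\end{equation}

A \emph{batch} $B$ is a finite list of sensors, possibly with repetitions, and $c(B)$ is its total processing time. A \emph{pass} through $B$ gives one measurement for each entry. An \emph{exposure} $t$ of $B$ gives, independently for each entry, a Poisson number of measurements with mean $t$.

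If every entry of $B$ is given rate $\nu$, then a window of the stream of length $t/\nu$ provides exposure $t$. When several entries, in one or more batches, name the same sensor, we add their rates and allot the reports among them at random, in proportion to the rates.

\subsection{Rules and majorities}
A \emph{rule} is a randomized function of some data, with values in $\until{M}\cup\{\bot\}$, where $\bot$ means no decision. A rule on a batch uses one pass. A rule is \emph{$\beta$-sound} if, under each $H_j$, its output lies outside $\{j,\bot\}$ with probability at most $\beta$. It \emph{recognizes} $k$ if, under $H_k$, it outputs $k$ with probability at least $2/3$.

The \emph{majority} of $m$ outputs is the value taken by more than half of them, or $\bot$ if there is none. Consider $m$ independent runs of a $\beta$-sound rule, with $\beta\le1/4$. Then
\begin{align}
\prob_j(\text{majority}\notin\{j,\bot\})&\le\beta^{m/10},\label{eq:maj1}\\
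\prob_k(\text{majority}\ne k)&\le e^{-m/18},\label{eq:maj2}
\end{align}
for every $j$ and every recognized $k$. The first inequality follows from Chernoff's bound $(4\beta(1-\beta))^{m/2}$, since $4\beta(1-\beta)\le\beta^{1/5}$ on $[0,1/4]$. The second is Hoeffding's inequality.

We write $\Lambda_k$ for the likelihood under $H_k$ of the data at hand. A change of measure gives
\begin{equation}\label{eq:lr}
\prob_j(\Lambda_k>e^z\Lambda_j)\le e^{-z}.
\end{equation}

\subsection{Stationary tests with small error probability}
Let $\dist_s^{kj}=\int f_s^k\log(f_s^k/f_s^j)$ be the Kullback-Leibler distance. For a network in which all these distances are finite, define
\[
R_k(x)=\min_{j\ne k}\sum_sx_s\dist_s^{kj},\qquad
G(x)=\frac{x\cdot T}{M}\sum_k\frac1{R_k(x)}.
\]
The pairs formed by a label and its measurement are i.i.d. Hence Wald's lower bound~\cite{Wald} gives $R_k(x)\E_k\sigma\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}$ for every admissible test. If $x$ is fixed and all $R_k(x)>0$, the MSPRT with uniform prior and thresholds $\alpha/M$ is admissible and has $\E_k\sigma\sim b/R_k(x)$ as $\alpha\to0$~\cite{BV,DTV}. Therefore, for $M\ge2$,
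\begin{equation}\label{eq:stat}
\Jst_\III\sim b\,\inf_xG(x)\qquad\text{as }\alpha\to0.
\end{equation}
The minimum over $j$ has to be taken after the sum over $s$. Lemma~3 of~\cite{SPB} takes it before the sum, and the two expressions agree when $M=2$.

\section{Emulating a schedule with switching sensors}\label{sec:emulate}
We cut a scheduled test into rules on batches, replace these by rules on exposures, and assemble the results into a stationary test. The middle step is the difficult one. Waiting for every entry of a batch takes an exposure of the order of the logarithm of its length, and this length is not bounded in terms of $M$ and $\alpha$.

\subsection{From tests to rules and back}
For a given schedule, let $B(L)$ be the batch of its first $L$ entries.

\begin{lemma}[Truncation]\label{lem:trunc}
For an admissible scheduled test, let $N_k$ be the least $L$ with $\prob_k(N\le L)\ge11/12$. Then $c(B(N_k))\le12\,\E_kT_d$. Moreover, each $B(L)$ has an $\alpha$-sound rule that recognizes every $k$ with $N_k\le L$.
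\end{lemma}
\begin{IEEEproof}
The first claim holds because $\prob_k(N\ge N_k)>1/12$. For the second, output the decision of the test if $N\le L$, and $\bot$ otherwise, and note that $11/12-\alpha\ge2/3$.
\end{IEEEproof}

\begin{lemma}[Assembly]\label{lem:assembly}
Consider at most $5\log M$ rules, each $e^{-h}$-sound, where rule $i$ uses a window of length $w_i$ of a given stream. Suppose that every hypothesis is recognized by one of them. Then there is an admissible test on this stream with $\E_k\sigma\le19w_i$ whenever rule $i$ recognizes $k$.
\end{lemma}
\begin{IEEEproof}
Run each rule on consecutive windows of its own length. After each run, form the majority of all outputs of that rule so far. Accept the first majority that differs from $\bot$. By~\eqref{eq:maj1}, the error probability is at most
\[
5\log M\sum_{m\ge1}e^{-hm/10}\le10e^{-h/10}\log M=\alpha.
\]
By~\eqref{eq:maj2}, $\E_k\sigma\le w_i\sum_{m\ge0}e^{-m/18}\le19w_i$.
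\end{IEEEproof}

\subsection{Emulation for every hypothesis}
\begin{lemma}[Pairwise evidence]\label{lem:pair}
Let $\phi$ be an $\alpha$-sound rule on $B$, and let $j\ne k$. The likelihoods of an exposure $100t$ of $B$ satisfy the following.
\begin{enumerate}
\item If $\phi$ recognizes $k$, then $\prob_k(\Lambda_k\le e^{bt}\Lambda_j)\le e^{-t/4}$.
\item If $\phi$ recognizes $j$, then $\prob_k(\Lambda_k\le e^{t}\Lambda_j)\le e^{-t/4}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take the majority of $\phi$ over $100$ passes. In case i), let $E$ be the event that it equals $k$, and set $a=b$. In case ii), let $E$ be the event that it differs from $j$, and set $a=1$. In both cases \eqref{eq:maj1} and~\eqref{eq:maj2} give $\prob_k(E)\ge0.99$ and $\prob_j(E)\le e^{-4a}$.

Let $\lambda=1/(2a)\le1/2$. For an entry $l$ of $B$ naming sensor $s$, let $\chi_l=\int(f_s^k)^{1-\lambda}(f_s^j)^\lambda\in[0,1]$. H\"older's inequality on $E$ and on its complement gives
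\[
\prod_l\chi_l^{100}\le\prob_j(E)^\lambda+\prob_k(E^c)^{1-\lambda}\le e^{-2}+0.1<\tfrac14.
\]
Hence $100\sum_l(1-\chi_l)\ge3/4$. For the exposure, it follows that
\[
\E_k(\Lambda_j/\Lambda_k)^\lambda=\exp\Big(-100t\sum_l(1-\chi_l)\Big)\le e^{-3t/4}.
\]
By Markov's inequality, $\prob_k(\Lambda_k\le e^{at}\Lambda_j)\le e^{t/2-3t/4}$.
\end{IEEEproof}

The next lemma shows that a small random fraction of the measurements can be dispensed with, however long the batch is.

\begin{lemma}[Erasures]\label{lem:erase}
Let $Y=(Y_1,\dots,Y_p)$ have independent components under each hypothesis. Let $A\subset\until{p}$ be independent of $Y$ and omit each index independently with probability $\epsilon>0$. For every rule $\phi(Y)$ there is a rule $\psi(A,Y_A)$ such that, under every hypothesis, the laws of the two outputs are within $\sqrt{\epsilon\log M}$ in total variation.
\end{lemma}
\begin{IEEEproof}
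Let the hypothesis $\theta$ have an arbitrary prior $\pi$. For $l\notin S$, conditional independence gives
\[
I(\theta;Y_l\mid Y_S)=I(\theta;Y_l)-I(Y_S;Y_l),
\]
which does not increase when $S$ grows. By the chain rule,
\begin{align*}
I(\theta;Y_A\mid A)&\ge(1-\epsilon)\sum_lI(\theta;Y_l\mid Y_1,\dots,Y_{l-1})\\
&=(1-\epsilon)I(\theta;Y).
\end{align*}
Therefore $I(\theta;Y_{A^c}\mid A,Y_A)\le\epsilon\log M$.

Draw the missing components from their conditional law given $(A,Y_A)$ under the mixture $\pi$, and apply $\phi$ to the completed vector. The $\pi$-average of the Kullback-Leibler distance from the law of $(A,Y)$ to that of its completed version equals $I(\theta;Y_{A^c}\mid A,Y_A)$. By the inequalities of Pinsker and Jensen, the $\pi$-average of the total variation distance between the outputs is at most $\delta/\sqrt2$, where $\delta=\sqrt{\epsilon\log M}$.

Let $V$ be the set of $v\in\real^M$ for which some rule $\psi$ has distance at most $v_k$ under each $H_k$. This set is convex and upward closed. If $(\delta,\dots,\delta)\notin V$, a separating hyperplane gives a prior $\pi$ with $\pi\cdot v\ge\delta$ for all $v\in V$. This contradicts the previous paragraph.
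\end{IEEEproof}

\begin{lemma}[Runs with common erasures]\label{lem:runs}
Let $\phi$ be an $\alpha$-sound rule on $B$. For $v\ge5$ and an integer $r\ge1$, set
\[
m=\max\{100,\lceil10v/b\rceil\},\quad t=2rm+4v+2\log\log M.
\]
From an exposure $t$ of $B$ one can compute a random set $A$ and outputs $\psi_1,\dots,\psi_r$ such that:
\begin{enumerate}
\item the law of $A$ does not depend on the hypothesis;
\item the outputs are i.i.d.\ given $A$ and the hypothesis;
\item $\psi_1$ is $2e^{-v}$-sound, and $\prob_k(\psi_1=k)\ge0.98$ whenever $\phi$ recognizes $k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The majority of $\phi$ over $m$ passes is $e^{-v}$-sound, and it outputs each recognized $k$ with probability at least $0.99$ under $H_k$. View it as a rule on $Y$, where $Y_l$ consists of the $m$ measurements of entry $l$.

Let $A$ be the set of entries that receive at least $rm$ measurements in the exposure. If $Z$ is Poisson with mean $t$, each entry is omitted, independently, with probability
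\[
\epsilon=\prob(Z<rm)\le2^{rm}\,\E2^{-Z}=2^{rm}e^{-t/2}\le\frac{e^{-2v}}{\log M}.
\]
Lemma~\ref{lem:erase} gives a rule $\psi$ within $e^{-v}<0.01$ of the majority. Split the first $rm$ measurements of each entry of $A$ into $r$ groups of size $m$, and run $\psi$ independently on the $r$ resulting copies of $Y_A$.
\end{IEEEproof}

\begin{lemma}[Emulation for every hypothesis]\label{lem:all}
Let $\phi$ be an $\alpha$-sound rule on $B$. There is an $e^{-h}$-sound rule that uses an exposure $O(\min\{\log M,\,b+\log\log M\})$ of $B$ and recognizes every hypothesis that $\phi$ recognizes.
\end{lemma}
\begin{IEEEproof}
Let $z=h+\log M$ and $t=\max\{z/b,4\log(3M)\}$, so that $t=O(\log M)$. On an exposure $100t$, output $k$ if $\Lambda_k>e^z\Lambda_j$ for all $j\ne k$, and output $\bot$ if there is no such $k$. This rule is $e^{-h}$-sound by~\eqref{eq:lr}. By Lemma~\ref{lem:pair}~i), it misses a hypothesis recognized by $\phi$ with probability at most $Me^{-t/4}\le1/3$.

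Alternatively, Lemma~\ref{lem:runs} with $r=1$ and $v=h+1$ gives a suitable rule with exposure $O(h)$.
\end{IEEEproof}

\subsection{Emulation for most hypotheses}
If a few hypotheses may go unrecognized, then $b$ can be replaced by $\sqrt b$. The idea is that an exposure of order $u$ pays for about $u$ runs, each with error about $e^{-u}$, whose majority should err with probability about $e^{-u^2}$. The runs share their erasures, so this fails for some pairs of a hypothesis and an erasure pattern. However, the supervisor sees the pattern and can refuse to accept the hypotheses concerned.

In what follows, ranges of hypotheses are intersected with $\until{M}$.

\begin{lemma}[Emulation for most hypotheses]\label{lem:most}
There are a power of two $F$ and a number $t=O(\sqrt b+\log\log M)$, both depending only on $M$ and $\alpha$, with the following property. Let $K\ge1$. Suppose that $B$ has an $\alpha$-sound rule recognizing every $k\in[K,2K)$, and that $B'$ has one recognizing every $j\ge FK$. Then some $e^{-h}$-sound rule, using an exposure $t$ of $B$ and an exposure $Ft$ of $B'$, recognizes all but at most $200K/\log M$ of the hypotheses in $[K,2K)$. If $FK>M$, the batch $B'$ is not needed.
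\end{lemma}
\begin{IEEEproof}
Set $u=\sqrt b+\log\log M$, $z=h+\log M$, and $t'=\max\{z,4\log(100M)\}$. Let $F$ be the least power of two with $F\ge100t'$. Apply Lemma~\ref{lem:runs} to $B$ with
\[
v=\log\frac{F\log M}{\gamma},\qquad r=2+\Big\lceil\frac{2(h+2)}u\Big\rceil,
\]
where $\gamma=e^{-u}/4$. Since $F=O(b+\log M)$, we have $5\le v=O(u)$ and $m=O(1+u/b)$. Since $u\le h$, we have $r=O(h/u)$. Hence
\[
rm=O(h/u+h/b)=O(u),
\]
and the exposure in that lemma is $t=O(u)$.

Call $j$ \emph{near} if $j<FK$, and \emph{far} otherwise. Let $p_{jk}=\prob_j(\psi_1=k\mid A)$, which is a known function of $A$. Call $k\in[K,2K)$ \emph{safe} if $p_{jk}\le\gamma$ for every near $j\ne k$. The rule outputs $k\in[K,2K)$ if
\begin{enumerate}
\item $k$ is the majority of $\psi_1,\dots,\psi_r$;
\item $k$ is safe; and
\item $\Lambda_k>e^z\Lambda_j$ for every far $j$, on an exposure $100t'\le Ft$ of $B'$.
\end{enumerate}
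Otherwise it outputs $\bot$.

We first check soundness. Under a far hypothesis, iii) and~\eqref{eq:lr} bound the error by $Me^{-z}=e^{-h}$. Under a near hypothesis $H_j$, condition on $A$. Since $\sum_kp_{jk}\le1$, the error is at most
\[
\sum_{k\ne j,\ k\text{ safe}}2^rp_{jk}^{r/2}\le2^r\gamma^{r/2-1}=4e^{-u(r/2-1)}\le e^{-h}.
\]

We now count the recognized hypotheses. The law of $A$ is the same under all hypotheses, and $\psi_1$ is $2e^{-v}$-sound. Thus Markov's inequality gives
\begin{align*}
\sum_{k\in[K,2K)}\prob(k\text{ is not safe})&\le\frac1\gamma\sum_{j\text{ near}}\sum_{k\ne j}\E\,p_{jk}\\
&\le\frac{2FKe^{-v}}{\gamma}=\frac{2K}{\log M}.
\end{align*}
So all but at most $200K/\log M$ of these $k$ are safe with probability at least $0.99$. Under such an $H_k$, condition i) fails with probability at most $0.04$, by Markov's inequality for the number of runs that miss $k$. Condition iii) fails with probability at most $Me^{-t'/4}\le0.01$, by Lemma~\ref{lem:pair}~ii). The rule therefore outputs $k$ with probability at least $0.94$.
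\end{IEEEproof}

\section{THE PRICE OF STATIONARY SELECTION}\label{sec:price}
We take the three metrics in turn. The lower bounds apply to every stationary test, whatever its stopping rule. In their proofs we scale the rates so that $x\cdot T=1$, and then $\E_kT_d=\E_k\sigma$. A sensor is \emph{silent} at time $t$ if it has not reported by then.

\subsection{Scenario I (Conditioned decision time)}
\begin{lemma}[Waiting for an alarm]\label{lem:star}
Both $\rho_\I$ and $\rho_\II$ are $\Omega(\min\{\log M,b\})$.
\end{lemma}
\begin{IEEEproof}
Take $n=M-1$ sensors, indexed by $j=2,\dots,M$, each with processing time $1/n$. Sensor $j$ outputs $1$ under $H_j$ and $0$ otherwise. One pass identifies the hypothesis in time $1$.

Let $t=\log\min\{n/16,1/(8\alpha)\}$. Since $\rho_X\ge1$, it suffices to show that every admissible stationary test has $\E_1\sigma\ge t/4$ when $t>0$. Let $U(t)$ be the number of sensors silent at time $t$. The mean rate is $1$, so by convexity
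\[
\E U(t)\ge ne^{-t}=\max\{16,8n\alpha\}.
\]
The variance of $U(t)$ is at most its mean. By Chebyshev's inequality, $U(t)\ge4n\alpha$ with probability at least $3/4$.

While sensor $j$ is silent, the data are the same under $H_1$ and $H_j$. Hence, under $H_1$, the test accepts $H_1$ with $j$ silent with probability at most $\alpha$. Summing over $j$ and using Markov's inequality,
\[
\prob_1\big(\text{accept }H_1,\ U(\sigma)\ge4n\alpha\big)\le1/4.
\]
The test rejects $H_1$ with probability at most $1/4$. So with probability at least $1/4$ we have $U(\sigma)<4n\alpha\le U(t)$, which forces $\sigma>t$.
\end{IEEEproof}

\begin{theorem}[Price for the conditioned decision time]\label{thm:one}
For $M\ge3$ and $0<\alpha\le1/4$,
\begin{align*}
\rho_\I&=\Omega(\min\{\log M,\,b\}),\\
\rho_\I&=O(\min\{\log M,\,b+\log\log M\}).
\end{align*}
The two bounds have the same order if $\alpha\le1/\log M$.
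\end{theorem}
\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:star}. Given an admissible scheduled test, give rate $1$ to the entries of $B(N_1)$ and a rate $\nu>0$ to those of $B(\max_kN_k)$. The second batch only ensures termination under the other hypotheses. For small $\nu$, Lemma~\ref{lem:trunc} gives $x\cdot T\le13\,\E_1T_d$. Apply Lemma~\ref{lem:all} to both batches, and conclude with Lemma~\ref{lem:assembly} and~\eqref{eq:clock}.
\end{IEEEproof}

\subsection{Scenario II (Worst case decision time)}
A \emph{module} is a network with $g$ hypotheses and $d$ sensors, each with processing time $1/d$, in which one pass through the sensors admits a $0$-sound rule that outputs the true hypothesis with probability at least $3/4$.

In a stream on a module with $x\cdot T=1$, at least $d/2$ sensors have rate at most $2$. We call them \emph{slow}. At time $t=\frac14\log d$, each slow sensor is silent with probability at least $d^{-1/2}$.

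\begin{lemma}[Cube module]\label{lem:cube}
For $d\ge32$, there is a module with $g=2^d$ and $\Jst_\III\ge\frac18\log d$.
\end{lemma}
\begin{IEEEproof}
Index the hypotheses by $\{0,1\}^d$, and let sensor $s$ output the $s$th bit. Take the uniform prior and $t=\frac14\log d$. If $U$ sensors are silent at time $t$, the posterior is uniform on $2^U$ hypotheses. A correct decision by time $t$ therefore has probability at most
\[
\E2^{-U}\le\big(1-\tfrac12d^{-1/2}\big)^{d/2}\le e^{-\sqrt d/4}\le\tfrac14.
\]
A wrong decision has probability at most $1/4$. Hence $\sigma>t$ with probability at least $1/2$.
\end{IEEEproof}

\begin{theorem}[Price for the worst case decision time]\label{thm:two}
For $M\ge3$ and $0<\alpha\le1/4$,
\[
\rho_\II=\Theta\big(\min\{\log M,\ \log\log M+\log(1/\alpha)\}\big).
\]
\end{theorem}
\begin{IEEEproof}
For the upper bound, give rate $1$ to the entries of $B(\max_kN_k)$, and apply Lemmas~\ref{lem:trunc}, \ref{lem:all} and~\ref{lem:assembly}.

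In view of Lemma~\ref{lem:star}, it remains to show that $\rho_\II=\Omega(\log\log M)$, and we may assume $M\ge2^{32}$. Use the cube module with $d=\lfloor\log_2M\rfloor$. Under the $M-2^d$ remaining hypotheses its sensors output $0$. Add a sensor with processing time $1$ that names each remaining hypothesis and is constant on the module. Then $\Jsc_\II\le2$. Under the hypotheses of the module the added sensor can be simulated, so $\Jst_\II\ge\frac18\log d$.
\end{IEEEproof}

\subsection{Scenario III (Average decision time)}
The network of Lemma~\ref{lem:star} was designed to delay one hypothesis. The next module delays half of them.

\begin{lemma}[Exclusion module]\label{lem:excl}
If $g\ge32$ and $7(\log g)^2\le b$, there is a module with $g$ hypotheses and $\Jst_\III\ge\frac1{32}\log g$.
\end{lemma}
\begin{IEEEproof}
Take $d=g$. Sensor $j$ outputs $0$ under $H_j$. Under every other hypothesis, it outputs $0$ with probability $1/(4g)$ and $1$ otherwise. An output $1$ excludes $H_j$, and one pass excludes all false hypotheses with probability at least $3/4$. So this is a module.

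Fix a slow sensor $k$, and let $t=\frac14\log g$. By Markov's inequality, sensor $k$ reports more than $4\log g$ times by time $t$ with probability at most $1/8$. The probability that no other sensor is silent at time $t$ is at most $(1-g^{-1/2})^{g/2-1}\le1/8$.

For $j\ne k$, let $E_j$ be the event that, by time $t$, sensor $k$ has reported at most $4\log g$ times, sensor $j$ is silent, and the test has accepted $H_k$. Only sensors $j$ and $k$ distinguish $H_j$ from $H_k$. Hence $\Lambda_k\le(4g)^{4\log g}\Lambda_j$ on $E_j$, for the data up to time $t$. Since $\prob_j(E_j)\le\alpha$,
\[
\sum_{j\ne k}\prob_k(E_j)\le g\,(4g)^{4\log g}\alpha\le\tfrac14,
\]
where we used $(1+4\log g)\log(4g)\le7(\log g)^2$ for $g\ge32$. Adding the two exceptional events and the error probability, we get $\prob_k(\sigma\le t)\le3/4$. Thus $\E_k\sigma\ge t/4$ for at least half of the hypotheses.
\end{IEEEproof}

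\begin{lemma}[Stacking modules]\label{lem:stack}
If a module with $2\le g\le\sqrt M$ hypotheses has $\Jst_\III\ge\kappa$ at error level $\alpha$, then $\rho_\III(M,\alpha)=\Omega(\kappa\log M)$.
\end{lemma}
\begin{IEEEproof}
Let $L=\lfloor\log_2(M/g)\rfloor=\Omega(\log M)$. For $i=0,\dots,L-1$, level $i$ consists of $2^i$ copies of the hypotheses of the module. This uses fewer than $M$ hypotheses. Level $i$ has one set of the sensors of the module, with processing times multiplied by $2^{-i}$. They behave as in the module on every copy in level $i$, and output $0$ under all other hypotheses. An address sensor, with processing time $1/M$, names the level and the copy of the true hypothesis, or the hypothesis itself if it is in no level.

Our schedule reads the address sensor and then runs phases $p=1,2,\dots$. Phase $p$ makes one pass through each level $i\ge L-p$. The first $p$ phases take time at most $2^{p-L+2}$. A hypothesis in level $i$ is identified without error in phase $L-i+W$, where $\prob(W\ge a)\le4^{-a}$, so that $\E2^W\le2$. Its expected decision time is at most $1/M+8\cdot2^{-i}$. Hence
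\[
M\Jsc_\III\le1+8gL\le9gL.
\]

Now take an admissible stationary test, and let $w_i$ be the contribution of the sensors of level $i$ to $x\cdot T=1$. Fix a copy in level $i$. Under its hypotheses, all other sensors have the same known outputs and can be simulated. We obtain an admissible test for the module, on a stream whose value of $x\cdot T$, with the original processing times, is $2^iw_i$. In particular $w_i>0$. By~\eqref{eq:clock}, the sum of $\E_k\sigma$ over this copy is at least $g\kappa/(2^iw_i)$. Summing over all copies,
\[
\sum_k\E_k\sigma\ge g\kappa\sum_i\frac1{w_i}\ge g\kappa L^2.
\]
Thus $\rho_\III\ge\kappa L/9$.
\end{IEEEproof}

\begin{theorem}[Price for the average decision time]\label{thm:three}
For $M\ge3$ and $0<\alpha\le1/4$, the price $\rho_\III$ is
\[
\Theta\Big(\log M\cdot\min\big\{\log M,\ \log\log M+\sqrt{\log(1/\alpha)}\big\}\Big).
\]
\end{theorem}
\begin{IEEEproof}
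We begin with the lower bound. Since $\rho_\III\ge1$, we may assume $M\ge2^{64}$. Lemmas~\ref{lem:cube} and~\ref{lem:stack}, with $d=\lfloor\frac12\log_2M\rfloor$, give $\rho_\III=\Omega(\log M\log\log M)$. Next, let
\[
g=\big\lfloor\min\{\sqrt M,\,e^{\sqrt{b/7}}\}\big\rfloor.
\]
If $g<32$, then $b$ is bounded and we are done. Otherwise, Lemmas~\ref{lem:excl} and~\ref{lem:stack} give $\rho_\III=\Omega(\log M\cdot\min\{\log M,\sqrt b\})$. The larger of the two bounds has the required order.

For the upper bound, take an admissible scheduled test with average decision time $J$. Relabel the hypotheses so that $N_1\ge\dots\ge N_M$. For each power of two $K\le M$, let $B_K=B(N_K)$. By Lemma~\ref{lem:trunc}, this batch has an $\alpha$-sound rule that recognizes every $k\ge K$. Give each entry of $B_K$ the rate $K$. Since $c(B_K)\le c(B(N_k))$ for $K/2<k\le K$,
\begin{equation}\label{eq:budget}
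x\cdot T=\sum_KK\,c(B_K)\le2\sum_kc(B(N_k))\le24MJ.
\end{equation}

Let $u=\sqrt b+\log\log M$. For each $K$ we use two rules. The first is that of Lemma~\ref{lem:all} for $B_K$, and needs a window of length $O(\log M)/K$. The second is that of Lemma~\ref{lem:most} with $B=B_K$ and $B'=B_{FK}$. It needs a window of length $O(u)/K$, because the rate of $B_{FK}$ is $F$ times that of $B_K$. There are at most $2(\log_2M+1)\le5\log M$ rules, so Lemma~\ref{lem:assembly} gives an admissible stationary test.

For this test, the first rule bounds $\sum_{K\le k<2K}\E_k\sigma$ by $O(\log M)$. Using the second rule for the hypotheses it recognizes, and the first for the rest, we also bound this sum by
\[
K\cdot\frac{O(u)}K+\frac{200K}{\log M}\cdot\frac{O(\log M)}K=O(u).
\]
Therefore $\sum_k\E_k\sigma=O(\log M\cdot\min\{\log M,u\})$. Equations \eqref{eq:clock} and~\eqref{eq:budget} complete the proof.
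\end{IEEEproof}

The lower bounds in Theorems~\ref{thm:one}--\ref{thm:three} do not depend on outputs of probability zero. Replace each measurement, with probability $\eta$, by a uniform symbol of its finite alphabet. Stationary tests cannot become faster, since the supervisor could have added this noise privately. Our scheduled tests have zero error and finite means, so they can be truncated at a fixed length with error at most $\alpha/2$. For small $\eta$ they remain admissible, and their means increase by arbitrarily little.

The extremal network may depend on $\alpha$. We finally turn to the regime of~\cite{SPB}, where the network is fixed and $\alpha\to0$. Here the constant can be found exactly. As in~\cite{GJL}, we bound a scheduled test from below by the time needed to accumulate enough Kullback-Leibler distance.

\begin{theorem}[Sharp price for a fixed network]\label{thm:wald}
Let $M\ge2$ and $\harm=\sum_{k=1}^M1/k$.
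\begin{enumerate}
\item Every network with finite Kullback-Leibler distances has $\limsup_{\alpha\to0}\Jst_\III/\Jsc_\III\le\harm$. There are networks of binary sensors, with unit processing times and positive output probabilities, for which the lower limit is arbitrarily close to $\harm$.
\item If moreover $\dist_s^{kj}=\dist_s^{jk}$ for all $s,j,k$, the upper limit is at most $\harm-\frac12$. For some network of Gaussian sensors, with unit variances and unit processing times, the ratio tends to $\harm-\frac12$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We first prove the upper bounds. Fix $\delta\in(0,1/2)$ and an admissible scheduled test. Let $n_k$ be the least $L$ such that
\[
\sum_{l\le L}\dist_{s_l}^{kj}\ge(1-2\delta)b\quad\text{for all }j\ne k.
\]
Choose $j$ for which this inequality fails for every $L<n_k$. Sensors with $\dist_s^{kj}=0$ do not affect $\Lambda_k/\Lambda_j$, and each other sensor occurs at most $b/\dist_s^{kj}$ times before step $n_k$. Apply the strong law of large numbers to each sensor separately. With $\prob_k$-probability $1-o(1)$, uniformly in the schedule, $\Lambda_k/\Lambda_j\le e^{(1-\delta)b}$ at all steps before $n_k$. A change of measure then gives
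\[
\prob_k(N<n_k)\le\alpha+e^{(1-\delta)b}\alpha+o(1)=o(1).
\]
So $n_k$ is finite for small $\alpha$, and $\E_kT_d\ge(1-o(1))\,c(B(n_k))$.

Relabel so that $n_1\ge\dots\ge n_M$. Let $x_s$ be the total number of occurrences of sensor $s$ in $B(n_1),\dots,B(n_M)$. Then $x\cdot T=\sum_kc(B(n_k))$. The first $k$ of these batches contain $B(n_k)$, so $R_k(x)\ge k(1-2\delta)b$. Hence
\[
b\,G(x)\le\frac{\harm}{1-2\delta}\cdot\frac1M\sum_kc(B(n_k)).
\]
With~\eqref{eq:stat} and $\delta\to0$, this proves the bound in i). If the distances are symmetric, the last pair of hypotheses to reach the threshold determines $n_k$ for both of its members, so $n_1=n_2$. Then $R_1(x)\ge2(1-2\delta)b$, and $\harm$ improves to $\harm-\frac12$.

For the example in i), let sensor $s\in\until{M}$ output $1$ with probability $\epsilon$ under $H_s$, and with probability $e^{-s^2/\epsilon}$ under the other hypotheses. For $j\ne s$, put $d_s=\dist_s^{sj}$ and $\zeta=\max_s\dist_s^{js}$. All other distances vanish. As $\epsilon\to0$, we have $d_s\to s^2$ and $\zeta\to0$. If $\sum_sx_s=1$, then $R_k(x)\le d_kx_k+\zeta$. By the Cauchy-Schwarz inequality,
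\begin{equation}\label{eq:ex1}
M\inf_xG(x)\ge\frac{\big(\sum_kd_k^{-1/2}\big)^2}{1+\zeta\sum_kd_k^{-1}}\longrightarrow\harm^2\quad\text{as }\epsilon\to0.
\end{equation}

Now fix $\epsilon$, and consider a periodic schedule. Each period reads the sensors in the order $M,M-1,\dots$, with a block of $\lceil(1+\delta)b/d_s\rceil$ measurements for sensor $s$. After each block, accept $H_k$ if the data of the current period satisfy $\Lambda_k>(2M/\alpha)\Lambda_j$ for all $j\ne k$. By the maximal inequality for likelihood ratios, a period errs with probability at most $\alpha/2$. By the law of large numbers, under $H_k$ a period stops by the end of block $k$ with probability $1-o(1)$. So the test is admissible for small $\alpha$, and $\E_kT_d\le(1+\delta+o(1))\,b\sum_{s\ge k}1/d_s$. Summing over $k$ and letting $\delta\to0$,
\begin{equation}\label{eq:ex2}
\limsup_{\alpha\to0}\frac{M\Jsc_\III}{b}\le\sum_s\frac s{d_s}.
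\end{equation}
The right side tends to $\harm$ as $\epsilon\to0$. Together with \eqref{eq:stat} and~\eqref{eq:ex1}, this proves i).

For the example in ii), take sensors $s=2,\dots,M$. Sensor $s$ is Gaussian with unit variance, with mean $\sqrt{2d_s}$ under $H_s$ and mean $0$ otherwise. Here $d_2=2$, and $d_s=s^2$ for $s\ge3$. The same schedule applies, with $H_1$ accepted at the end of block $2$. So \eqref{eq:ex2} holds, and its right side equals $\harm-\frac12$. On the other hand, $R_1(x)\le d_2x_2$, and $R_k(x)\le d_kx_k$ for $k\ge2$. For $\sum_sx_s=1$ this gives
\[
MG(x)\ge\frac1{x_2}+\sum_{k\ge3}\frac1{k^2x_k}\ge\big(\harm-\tfrac12\big)^2,
\]
which proves ii).
\end{IEEEproof}

\section{NUMERICAL EXAMPLES}\label{sec:numerical}
The constants in Theorems~\ref{thm:one}--\ref{thm:three} are not optimized, but the gain in Theorem~\ref{thm:wald} is visible with two sensors. Table~\ref{tab:ex} lists the limits of $\E_kT_d/b$ for the two examples in its proof. The entries are computed from the formulas above, with $\delta\to0$, and with $\epsilon\to0$ for the binary sensors. They are not simulated.

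\begin{table}[ht]
\caption{Decision times divided by $\log(1/\alpha)$}\label{tab:ex}
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
Sensors & Policy & $H_1$ & $H_2$ & $H_3$ & Average\\
\hline
Binary, & $q=(2/3,1/3)$ & $3/2$ & $3/4$ & & $9/8$\\
$M=2$ & Schedule & $5/4$ & $1/4$ & & $3/4$\\
\hline
Gaussian, & $q=(3/4,1/4)$ & $2/3$ & $2/3$ & $4/9$ & $16/27$\\
$M=3$ & Schedule & $11/18$ & $11/18$ & $1/9$ & $4/9$
\end{tabular}
\end{center}
\end{table}

In both cases $q$ minimizes the average decision time among stationary policies, and yet the schedule is faster under every hypothesis. The ratios of the averages are $3/2$ and $4/3$. For the Gaussian network, the ratio is about $2.43$ when $M=10$ and $4.69$ when $M=100$.

\section{CONCLUSIONS}\label{sec:conclusions}
We compared stationary randomized sensor selection with deterministic schedules. For $M\ge3$ and $\alpha\le1/4$, we determined the largest loss in the worst case and in the average decision time, up to absolute constants. These losses are $O(\log M)$ and $O((\log M)^2)$, whatever the number of sensors and their measurement laws. For a fixed network with finite Kullback-Leibler distances and vanishing error probability, the sharp bound on the loss in average decision time is the harmonic number.

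Some questions remain. For the conditioned decision time, our bounds do not match when $\log(1/\alpha)$ is much smaller than $\log\log M$. The lower bound in Theorem~\ref{thm:three} uses unequal processing times, and we have not determined the price when they are all equal. Our benchmark does not include schedules that are both random and time-varying. Finally, the tests behind Theorems~\ref{thm:one}--\ref{thm:three} rest partly on a minimax argument. We have not shown that they can be computed efficiently, or that the MSPRT attains the same bounds.

\end{document}
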